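# A Sharp Threshold for Persistence Bias: Markovian Simple Models in Large Random Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molavi (2022) shows that an agent who forecasts with the best-fitting Markovian $d$-state model tracks the $d$ most persistent components of the data, provided $d=1$ or the lag-one autocovariance matrix is symmetric. This paper asks how much asymmetry that conclusion can bear. Let the normalized lag-one autocovariance be a large centered Gaussian matrix whose mirror-image entries have correlation $\tau\in[0,1)$, and let $\rho$ be the limiting persistence of the most persistent component. I solve the agent's problem asymptotically for every fixed $d$. If $\tau>\rho^2$, Molavi's forecasting formula is asymptotically exact. If $\tau<\rho^2$, it fails for every $d\ge2$: the agent tracks $\lfloor d/2\rfloor$ lead–lag pairs that are asymptotically uncorrelated with the most persistent components. In the worst case no asymmetry is safe. For every $D$, I construct arbitrarily nearly symmetric economies in which agents with $1,\dots,D$ states make mutually independent forecasts. These forecasts span $D(D+1)/2$ factors, against $D$ under symmetry.

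## 1. Introduction

A forecaster who can follow only a few state variables must choose which ones to follow. In the theory of simple models of Molavi (2022), she chooses the most persistent ones. This *persistence bias* makes her decisions sluggish. It also makes the decisions of different agents comove, because a more sophisticated agent follows everything that a less sophisticated one does.

With more than one state, these conclusions are proved for Markovian models under the assumption that the lag-one autocovariance matrix is symmetric. Symmetry says that no variable leads another at a one-period horizon, so it excludes leading indicators. It matters for applications whether the assumption is a convenience or the source of the results.

This paper keeps the Markovian model class and drops symmetry. The main results concern an economy with $n$ observables whose normalized lag-one autocovariance is a centered Gaussian random matrix. The correlation $\tau\in[0,1)$ between entries $(i,j)$ and $(j,i)$ measures how symmetric the economy is. As $n$ grows, the largest absolute autocorrelation of any linear combination of observables converges to a number $\rho$. For each fixed $d\ge2$, the boundary of persistence bias is
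$$\tau=\rho^2.$$

Above the boundary, the formula derived under symmetry is asymptotically exact. This holds even though the asymmetry is of order one and the gaps between the leading persistence levels vanish.

Below the boundary, the agent spends her states in pairs. Each member of a pair has no autocorrelation at lag one and is used to forecast the other. The pairs are asymptotically uncorrelated with all of the $o(n)$ most persistent components. An agent with an even number of states therefore treats the most persistent component as white noise, and her actions are asymptotically uncorrelated with those of a one-state agent.

I then turn to the worst case. For any $D$, an arbitrarily small asymmetry can lead agents with $1,\dots,D$ states to track mutually independent blocks of the economy. The number of factors in their forecasts then attains the trivial upper bound $D(D+1)/2$.

**Related Literature.** The closest result is Theorem 5 of Molavi (2022). Nothing here contradicts it; the results locate its limits. The notion of fit comes from the literature on misspecified learning (Berk, 1966; Esponda and Pouzo, 2016). Molavi, Tahbaz-Salehi, and Vedolin (2024) apply a related framework to asset prices.

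The agent's problem reduces to the objective of dynamical components analysis with a window of length one (Clark, Livezey, and Bouchard, 2019). Those authors note that the objective selects the slowest components under time-reversal symmetry but need not do so otherwise, and they optimize it numerically. Tegmark (2019) stresses that predictive and predictable variables differ in irreversible systems. That asymmetry can matter is thus known. To my knowledge, the solution for every $d$, the threshold, and the extremal example are new.

The random matrix is the elliptic ensemble of Girko (1985) and Sommers et al. (1988). Gerhold and Shalit (2021) show that matrix ranges of Wigner tuples converge, and they describe the limit using a formula of Lehner (1999). Lemma 1 below adapts their idea to real compressions. The new steps are the exact optimization over the limiting set and the finer analysis that identifies individual eigenvectors above the threshold.

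**Outline.** Section 2 sets up the problem. Section 3 characterizes pseudo-true models in large random economies. Section 4 gives the behavioral implications and the worst-case example. Section 5 concludes. Proofs are in the appendix.

## 2. Framework

### 2.1 Environment

An agent observes a mean-zero process $y_t\in\mathbb R^n$. It is stationary, ergodic, and purely non-deterministic, and it has densities, finite second moments, and a finite entropy rate. Write $\Gamma_l=\mathbb E[y_ty_{t-l}']$ and assume $\Gamma_0$ is non-singular.

The agent's problem is invariant to invertible linear transformations of $y_t$. I therefore normalize $\Gamma_0=I$ and write $\Gamma=\Gamma_1$. I assume $\|\Gamma\|<1$, where $\|\cdot\|$ is the spectral norm.

For a square matrix $X$, let $\operatorname{sym}X=(X+X')/2$ and $\operatorname{skew}X=(X-X')/2$. Let $C=\operatorname{sym}\Gamma$ have eigenvalues $|a_1|\ge\dots\ge|a_n|$ and orthonormal eigenvectors $u_1,\dots,u_n$. The $i$th most persistent component is $u_i'y_t$, and its lag-one autocorrelation is $a_i$. Let $\Pi_k$ be the orthogonal projection on the span of $u_1,\dots,u_k$.

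### 2.2 Simple Models

For $d\le n$, a *$d$-state model* $\theta=(A,B,Q,R)$ is a stationary process
$$z_t=Az_{t-1}+w_t,\qquad y_t=B'z_t+v_t,\qquad z_t\in\mathbb R^d.$$
Here $A$ has spectral radius below one. The noises are independent i.i.d. Gaussian sequences with variances $Q\succ0$ and $R\succeq0$.

The model is *Markovian* if $y_t$ is a Markov process under it. Throughout, a *pseudo-true* model is one that minimizes the Kullback–Leibler divergence rate (KLDR) from the true process among Markovian $d$-state models.

Theorem 5 of Molavi (2022) says that if $d=1$ or $\Gamma=\Gamma'$, pseudo-true forecasts are
$$E_t[y_{t+s}]=\bar\Phi^{\,s}y_t,\qquad \bar\Phi=\sum_{i=1}^d a_iu_iu_i'. \tag{1}$$

### 2.3 The Agent's Problem

Call $U\in\mathbb R^{n\times d}$ a *frame* if $U'U=I$. For a matrix $X$ with singular values $1>\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, define
$$\varphi(x)=-\tfrac12\log(1-x^2),\qquad F(X)=\sum_i\varphi(\sigma_i(X))=-\tfrac12\log\det(I-XX').$$
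The function $F$ is convex, and $F(X)=F(X')$.

**Proposition 1.** *Up to observational equivalence, the pseudo-true models are*
$$\theta_U=(X,\;U',\;I-XX',\;I-UU'),\qquad X=U'\Gamma U,$$
*where the frame $U$ maximizes $F(U'\Gamma U)$. Their forecasts are $E_t[y_{t+s}]=\Phi^sy_t$ with $\Phi=UXU'$. The maximum value $G_d$ is the reduction in KLDR relative to the i.i.d. $\mathcal N(0,I)$ model.*

The agent fits a vector autoregression to the $d$ variables $U'y_t$ and treats the rest as noise. I say that she *tracks* the range of $U$.

## 3. Characterization of Pseudo-True Models

### 3.1 Large Random Economies

Let $S$ be a symmetric $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries above the diagonal and $\mathcal N(0,2/n)$ entries on it. Let $K$ be an independent antisymmetric matrix with independent $\mathcal N(0,1/n)$ entries above the diagonal. Fix $r\in(0,1)$ and $\tau\in[0,1)$, and set
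$$\Gamma=\frac{\rho S+\kappa K}{2},\qquad \rho=r\sqrt{\frac{1+\tau}{2}},\qquad \kappa=r\sqrt{\frac{1-\tau}{2}}. \tag{2}$$
Then $\Gamma_{ij}$ and $\Gamma_{ji}$ have correlation $\tau$ for $i\ne j$. Almost surely, $|a_1|\to\rho$ and $\|\Gamma\|\to r$ as $n\to\infty$.

The true process may be any process satisfying Section 2.1 with this $\Gamma$. One example is the Gaussian VAR(1) with coefficient $\Gamma$ and innovation variance $I-\Gamma\Gamma'$.

Probabilities refer to the draw of $\Gamma$. Limits are taken as $n\to\infty$ with $d$ fixed, and they hold for every selection of pseudo-true models.

### 3.2 Fit and Perceived Dynamics

The first result gives the best attainable fit and the dynamics that attain it.

**Theorem 1.** *In economy (2), let $h=\lfloor d/2\rfloor$. The following hold almost surely.*

*(a) The best fit satisfies*
$$G_d\to-\frac h2\log\Big[(1-r^2)(1-\tau^2)+\big(\max\{\tau-\rho^2,0\}\big)^2\Big]+(d-2h)\varphi(\rho).$$
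*When $\tau\ge\rho^2$, this limit equals $d\varphi(\rho)$.*

*(b) If $\tau\ge\rho^2$, every limit point of the pseudo-true transition matrix $X$ is symmetric with eigenvalues in $\{-\rho,\rho\}$.*

*(c) If $\tau<\rho^2$, every limit point is orthogonally similar to the direct sum of $h$ copies of*
$$\begin{pmatrix}0&\alpha\\ \beta&0\end{pmatrix}$$
*and, when $d$ is odd, one scalar $\pm\rho$. Here $\alpha>\rho>\beta\ge0$ solve*
$$\alpha\beta=\tau,\qquad \alpha^2+\beta^2=r^2(1-\tau^2)+2\tau^2.$$

The two-state case explains the threshold. A large economy contains pairs of variables in which the first predicts the second with correlation $x$ and the second predicts the first with correlation $y$. The efficient pairs lie on the ellipse
$$x^2+y^2-2\tau xy=r^2(1-\tau^2).$$
The point $x=y=\rho$ corresponds to the sum and difference of two components with autocorrelations $\rho$ and $-\rho$.

The agent minimizes the determinant of her forecast-error variance. On the ellipse, this determinant is
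$$(1-x^2)(1-y^2)=(1-r^2)(1-\tau^2)+(xy-\tau)^2. \tag{3}$$
She would like to set $xy=\tau$, but the product cannot exceed $\rho^2$. Persistence bias is the corner solution that arises when this constraint binds. The substance of the theorem is that no arrangement of three or more states improves on such pairs.

### 3.3 The Threshold

Theorem 1 does not say which variables the agent tracks. The next result compares her forecasts with formula (1).

**Theorem 2.** *Consider economy (2) with $d\ge2$.*

*(a) If $\tau>\rho^2$, then $\|UU'-\Pi_d\|\to0$ and $\sup_{s\ge1}\|\Phi^s-\bar\Phi^{\,s}\|\to0$ in probability.*

*(b) If $\tau<\rho^2$, then almost surely the tracked subspace contains a subspace of dimension $2\lfloor d/2\rfloor$ whose orthogonal projection $P$ satisfies $\|\Pi_kP\|\to0$ for every sequence $k=o(n)$. Moreover, $\liminf\|\Phi-\bar\Phi\|\ge\rho$.*

More persistent economies need more symmetry. At $\rho=0.95$, for example, the requirement $r<1$ allows any $\tau\in(0.805,1)$. Formula (1) holds asymptotically above $0.9025$ and fails below it.

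**Example.** Let $\tau=0$, so that the entries of $\Gamma$ are independent. Then $\alpha=r$ and $\beta=0$. A two-state agent tracks a leading indicator and the variable it leads. Her transition matrix is nilpotent in the limit, so her forecasts vanish beyond one period. A one-state agent in the same economy perceives persistence $r/\sqrt2$.

## 4. Behavioral Implications

### 4.1 Extrapolation

Under symmetry, every agent perceives the lag-one autocorrelation of the most persistent component correctly. In general, the perceived lag-$l$ autocorrelation of that component is $u_1'\Phi^lu_1$. Theorems 1(c) and 2(b) therefore give the following reversal.

**Corollary 1.** *In economy (2), let $\tau<\rho^2$ and let $d$ be even. Almost surely, the perceived autocorrelation of $u_1'y_t$ tends to zero at every positive lag, while its true lag-one autocorrelation tends to $\rho$ in magnitude. The eigenvalues of the agent's transition matrix tend to $\pm\sqrt\tau$.*

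Below the threshold, the persistence that such an agent perceives depends only on how symmetric the economy is.

### 4.2 Comovement

Let agent $j$ have $d_j$ states and take the action
$$x_{jt}=E_{jt}\Big[\sum_{s\ge1}c_{js}'y_{t+s}\Big],\qquad \sum_s|c_{js}|<\infty.$$
By Proposition 1, $x_{jt}=b_j'y_t$ for some $b_j$ in her tracked subspace. Since $\Gamma_0=I$, correlations between actions are cosines of angles between these vectors. A one-state agent tracks $u_1$, so Theorem 2 has the following consequence.

**Corollary 2.** *In economy (2), the following hold uniformly over preferences that yield non-zero actions.*

*(a) If $\tau>\rho^2$, the share of the variance of $x_{jt}$ explained by the $d_j$ most persistent components tends to one in probability.*

*(b) If $\tau<\rho^2$, $d_j=1$, and $d_k$ is even, then $\operatorname{Corr}(x_{jt},x_{kt})\to0$ almost surely.*

Part (b) covers two agents with identical preferences and information, whose actions would coincide under rational expectations.

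### 4.3 Comovement in the Worst Case

Suppose agents have at most $D$ states and pseudo-true models are unique. Under symmetry, $D$ factors account for all their actions (Molavi, 2022, Proposition 4). Without symmetry, Proposition 1 gives the bound $1+2+\dots+D$. No restriction on the size of the asymmetry, short of exact symmetry, improves this bound.

**Theorem 3.** *Let $D\ge2$, $a\in(0,1)$, and $\varepsilon_0>0$. There is a Gaussian VAR(1), made of independent blocks of dimensions $1,\dots,D$, with the following properties.*

*(a) $\Gamma_0=I$, $\|\Gamma-\Gamma'\|<\varepsilon_0$, and every $|a_i|$ is within $\varepsilon_0$ of $a$.*

*(b) For each $d\le D$, the pseudo-true Markovian $d$-state model is unique and tracks exactly the block of dimension $d$.*

*(c) The forecasts of agents with $1,\dots,D$ states are mutually independent processes. Their one-step forecasts have a joint covariance matrix of rank $D(D+1)/2$, and the rank is the same for all sufficiently nearby $\Gamma$.*

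An agent who gains one state in this economy abandons every variable she used to track. The construction uses nearly tied persistence levels, which is what allows a small asymmetry to decide the outcome.

## 5. Conclusion

Persistence bias does not require symmetry, but it requires enough of it. In the random economies studied here, the amount needed is the square of the highest persistence. With less, agents track leads and lags, and comovement between agents of different sophistication can vanish.

The results have three limits. They concern Markovian models, as does the theorem they delimit. The ensemble is centered, so positive and negative autocorrelations are equally common; I have not found the threshold when a common own-lag coefficient is added. Finally, at $\tau=\rho^2$, I determine the fit and the transition matrix but not whether formula (1) holds.

## Appendix: Proofs

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,X\rangle=\operatorname{tr}M'X$. Standard matrix inequalities are as in Bhatia (1997). Three further results are used.

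**(R1) Strong convergence.** Take a Hilbert space with orthonormal basis $e_w$, indexed by finite words in $\{1,2\}$. Define $\ell_je_w=e_{jw}$, $\mathsf s=\ell_1+\ell_1^*$, and $\mathsf k=\ell_2^*-\ell_2$. Then $(\mathsf s,i\mathsf k)$ is a free semicircular pair. Almost surely, for every noncommutative polynomial $q$,
$$n^{-1}\operatorname{tr}q(S,K)\to\langle e_\emptyset,q(\mathsf s,\mathsf k)e_\emptyset\rangle,\qquad \|q(S,K)\|\to\|q(\mathsf s,\mathsf k)\|.$$
See Schultz (2005), or Theorem 2.10 of Bandeira, Boedihardjo, and van Handel (2023). The norm convergence extends to matrix coefficients (Gerhold and Shalit, 2021, Theorem 2.3).

**(R2) Rigidity.** Let $\gamma_j$ be the $j/n$ quantile of the semicircle law on $[-2,2]$, and let $\zeta=n^{-0.66}$. With probability tending to one, the $j$th smallest eigenvalue of $S$ is within $\zeta$ of $\gamma_j$ for all $j$. This is a weak form of Theorem 2.2 of Erdős, Yau, and Yin (2012).

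**(R3) Chevet's inequality.** Let $\Xi$ have independent standard normal entries, and let $T_1,T_2$ be fixed matrices. With probability at least $1-e^{-x^2/2}$,
$$\|T_1\Xi T_2\|\le\|T_1\|_F\|T_2\|+\|T_1\|\|T_2\|_F+x\|T_1\|\|T_2\|.$$
This combines Gordon (1985) with Gaussian concentration.

### Proof of Proposition 1

Under a Markovian model, $y_{t+1}$ given the past is $\mathcal N(\Phi y_t,\Sigma)$ for some $\Phi$ and $\Sigma$. A singular $\Sigma$ gives infinite KLDR, so assume $\Sigma\succ0$. The subjective variance $V$ of $y_t$ satisfies
$$V=\Phi V\Phi'+\Sigma,\qquad \Phi V=B'A\operatorname{Var}^\theta(z_t)B.$$

Let $\mathcal B$ be a $d$-dimensional subspace containing the range of $B'$. The ranges of $\Phi$ and $V\Phi'$ lie in $\mathcal B$. So does the range of $\Sigma\Phi'=V\Phi'-\Phi V\Phi'\Phi'$. Hence $\Sigma^{-1/2}\Phi\Sigma^{1/2}$ and its transpose both have range in $\Sigma^{-1/2}\mathcal B$.

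Choose an orthogonal matrix $O$ whose first $d$ columns span $\Sigma^{-1/2}\mathcal B$. Put $N=(N_1,N_2)=\Sigma^{-1/2}O$. Under the model, $N'y_t$ has innovation variance $I$ and a transition matrix of the form $M\oplus0$, with $M$ of size $d$. Up to a constant, twice the KLDR is therefore
$$-\log\det N'N+\mathbb E|N_1'y_{t+1}-MN_1'y_t|^2+\operatorname{tr}N_2'N_2.$$

Write $N_1=UT$ with $U$ a frame, and let $X=U'\Gamma U$. By least squares, the middle term is at least $\operatorname{tr}T'(I-XX')T$. Now apply the inequality $\operatorname{tr}Z\ge\dim Z+\log\det Z$ to both traces, together with Fischer's inequality $\det N'N\le\det N_1'N_1\det N_2'N_2$. The displayed expression is then at least $n-2F(X)$.

Equality holds exactly when
$$MT'=T'X,\qquad T'(I-XX')T=I,\qquad N_2'N_2=I,\qquad N_1'N_2=0.$$
These conditions say that the model has the law of $\theta_U$. Each $\theta_U$ is a Markovian $d$-state model because $\|X\|<1$, and its forecasts are as stated. For the i.i.d. model the expression equals $n$. ∎

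### Proof of Theorem 1

Define the compact convex set
$$\mathcal R_m=\{\rho\operatorname{sym}Y_1+\kappa\operatorname{skew}Y_2:\ Y_1,Y_2\in\mathbb R^{m\times m},\ Y_1'Y_1+Y_2'Y_2\preceq I\}.$$
Call $(Y_1,Y_2)$ a *representation* of the corresponding matrix. Call it *isometric* if $Y_1'Y_1+Y_2'Y_2=I$. The first lemma identifies the transition matrices available to the agent.

**Lemma 1.** *Almost surely, for every $m$:*

*(i) every limit point of $U'\Gamma U$ along a sequence of $n\times m$ frames lies in $\mathcal R_m$;*

*(ii) every matrix with an isometric representation is the limit of such a sequence.*

*Proof.* Fix a realization for which (R1) holds.

(i) Given $M\in\mathbb R^{m\times m}$, put
$$M_1=\rho\operatorname{sym}M,\qquad M_2=\kappa\operatorname{skew}M,\qquad H=(M_1'M_1+M_2'M_2)^{1/2}.$$
The matrix $H$ is invertible for a dense set of $M$. For such $M$, the representation $Y_j=M_jH^{-1}$ gives a point $X\in\mathcal R_m$ with $\langle M,X\rangle=\operatorname{tr}H$. By the separating hyperplane theorem, it suffices to show that
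$$\limsup_n\max_U\langle M,U'\Gamma U\rangle\le\operatorname{tr}H.$$

Stack the columns of $U$ into a vector $\xi$. Then $\langle M,U'\Gamma U\rangle=\xi'T_n\xi$, where $T_n=\frac12(M_1\otimes S+M_2\otimes K)$. The corresponding limit operator $T$ is the self-adjoint part of
$$\sum_jM_j\otimes\ell_j^*=\sum_j(H^{-1/2}M_j'\otimes1)^*(H^{1/2}\otimes\ell_j^*).$$
Use $Z^*W+W^*Z\preceq Z^*Z+W^*W$ and $\sum_j\ell_j\ell_j^*\preceq1$ to obtain
$$T\preceq\Lambda\otimes1,\qquad \Lambda=\tfrac12\Big(H+\sum_jM_jH^{-1}M_j'\Big).$$
By (R1), $\limsup\lambda_{\max}(T_n-\Lambda\otimes I)\le0$. Since $|\xi|^2=m$ and $\xi'(\Lambda\otimes I)\xi=\operatorname{tr}\Lambda=\operatorname{tr}H$, the claim follows.

(ii) The construction is an averaged form of the standard dilation of a row contraction (Popescu, 1989). Let $(Y_1,Y_2)$ be an isometric representation of $X$. Put $Y_\emptyset=I$ and $Y_{jw}=Y_wY_j$, so that $\sum_{|w|=l}Y_w'Y_w=I$ for every length $l$. For an integer $L$, define
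$$V=L^{-1/2}\sum_{|w|<L}e_w\otimes Y_w.$$
Then $V^*V=I$ and $V^*(\ell_j^*\otimes I)V=(1-1/L)Y_j$.

By induction on word length, there are real polynomials $p_w$ with $p_w(\mathsf s,\mathsf k)e_\emptyset=e_w$. For any finite family of polynomials $q$, there are also $n\times m$ matrices $W_n$ with
$$W_n'q(S,K)W_n\to\langle e_\emptyset,q(\mathsf s,\mathsf k)e_\emptyset\rangle I.$$
Indeed, matrices with independent $\mathcal N(0,1/n)$ entries have this property in probability, by (R1) and Chebyshev's inequality.

Set $U_n=L^{-1/2}\sum_{|w|<L}p_w(S,K)W_nY_w$. Expanding the products gives $U_n'U_n\to V^*V=I$ and
$$U_n'\Gamma U_n\to\tfrac12V^*\big((\rho\mathsf s+\kappa\mathsf k)\otimes I\big)V=(1-1/L)X.$$
Orthonormalize $U_n$ and let $L$ grow sufficiently slowly. ∎

The second lemma solves the limiting problem.

**Lemma 2.** *Every $X\in\mathcal R_d$ has $\|X\|\le r$. The maximum of $F$ on $\mathcal R_d$ is the limit in Theorem 1(a), and the maximizers are the matrices described in parts (b) and (c). A maximizer has only one representation, namely $Y_1=\operatorname{sym}X/\rho$ and $Y_2=\operatorname{skew}X/\kappa$, and this representation is isometric.*

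*Proof.* **Step 1: a planar problem.** Put $c=r^2(1-\tau^2)$ and
$$\mathcal E=\{(x,y)\in\mathbb R_+^2:\ x^2+y^2-2\tau xy\le c\}.$$
This set is convex, symmetric in $x$ and $y$, and contained in $[0,r]^2$. Points on its elliptic arc are extreme points. On $\mathcal E$ we have $x+y\le2\rho$, with equality only at $(\rho,\rho)$.

The function $\varphi(x)+\varphi(y)$ is maximized on the arc. There identity (3) holds, and $xy$ ranges over $[0,\rho^2]$. So there is a unique maximizer $(\alpha,\beta)$ with $\alpha\ge\beta$, and it satisfies $\alpha\beta=\min\{\tau,\rho^2\}$.

If $\tau\ge\rho^2$, then $\alpha=\beta=\rho$. Otherwise $\varphi(\alpha)+\varphi(\beta)>2\varphi(\rho)$ and $\alpha+\beta<2\rho$, which gives $\alpha>\rho>\beta$.

**Step 2: the upper bound.** Given a representation of $X$, put $Z_\pm=\rho Y_1\pm\kappa Y_2$. Then $X=(Z_++Z_-')/2$. For every unit vector $v$,
$$|Z_+v|^2+|Z_-v|^2-2\tau(Z_+v)'(Z_-v)=c\,(|Y_1v|^2+|Y_2v|^2)\le c. \tag{4}$$
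Hence $(|Z_+v|,|Z_-v|)\in\mathcal E$. In particular, $\|Z_\pm\|\le r$ and $\|X\|\le r$.

Write $i^*=d+1-i$. The span of the top $i$ right singular vectors of $Z_+$ meets the span of the top $i^*$ right singular vectors of $Z_-$. A unit vector in the intersection gives a point $(x_i,y_i)\in\mathcal E$ with
$$\sigma_i(Z_+)\le x_i,\qquad \sigma_{i^*}(Z_-)\le y_i.$$
Let $m_i=(\sigma_i(Z_+)+\sigma_i(Z_-))/2$. Then, coordinate by coordinate,
$$(m_i,m_{i^*})\le\tfrac12(x_i,y_i)+\tfrac12(y_{i^*},x_{i^*})\in\mathcal E. \tag{5}$$
When $i=i^*$, this gives $m_i\le\rho$.

By Ky Fan's inequalities, the singular values of $X$ are weakly majorized by $(m_i)$. Since $\varphi$ is increasing and convex on $[0,1)$,
$$F(X)\le\sum_i\varphi(m_i)\le h\,[\varphi(\alpha)+\varphi(\beta)]+(d-2h)\varphi(\rho). \tag{6}$$
By (3), the right side is the limit in Theorem 1(a).

**Step 3: attainment.** Take $Y_1=\operatorname{sym}X/\rho$ and $Y_2=\operatorname{skew}X/\kappa$. This representation is isometric when $X=\pm\rho$ is a scalar. It is also isometric when $X=\left(\begin{smallmatrix}0&x\\y&0\end{smallmatrix}\right)$ with $(x,y)$ on the arc, because
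$$\frac{(x+y)^2}{4\rho^2}+\frac{(x-y)^2}{4\kappa^2}=\frac{x^2+y^2-2\tau xy}{c}=1.$$
The property is preserved by direct sums and orthogonal similarity. So all the matrices in Theorem 1(b) and (c) have isometric representations, and they attain (6).

**Step 4: equality.** Suppose $X$ attains (6). Since $\varphi$ is strictly increasing and strictly convex, $\sigma_i(X)=m_i$ for all $i$.

For $i<i^*$, both sides of (5) must equal $(\alpha,\beta)$. For $i=i^*$, both must equal $(\rho,\rho)$. These are extreme points, so the two points averaged in (5) coincide with them. It follows that $\sigma_i(Z_+)=\sigma_i(Z_-)=\sigma_i(X)$ for all $i$.

Thus $Z_+$, $Z_-'$, and their midpoint $X$ have the same Frobenius norm. This forces $Z_+=Z_-'=X$ and proves that the representation is unique.

Suppose $\tau\ge\rho^2$. Then $|Xv|=|X'v|=\rho$ for every unit vector $v$. Since $\tau>0$ and $c=2\rho^2(1-\tau)$, inequality (4) gives $(Xv)'(X'v)\ge\rho^2$. Hence $X=X'$, and its eigenvalues are $\pm\rho$.

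Suppose instead $\tau<\rho^2$ and $h\ge1$; the case $h=0$ is immediate. Let $\mathcal V$ and $\mathcal W$ be the right and left singular subspaces of $X$ for $\alpha$. Each has dimension $h$.

For a unit vector $v\in\mathcal V$, we have $(\alpha,|X'v|)\in\mathcal E$. Optimality of $(\alpha,\beta)$ gives $|X'v|\le\beta$. As $\beta$ is the smallest singular value, $v$ is a left singular vector for $\beta$. Hence $\mathcal V\perp\mathcal W$.

Moreover, $X'v=(\beta/\alpha)Xv$. For $\tau>0$, this follows from (4) and the equality case of Cauchy–Schwarz. For $\tau=0$, it holds because $\beta=0$. Symmetrically, $Xw=(\beta/\alpha)X'w$ for $w\in\mathcal W$.

Take an orthonormal basis $(v_j)$ of $\mathcal V$ and put $w_j=Xv_j/\alpha$. Then
$$Xv_j=\alpha w_j,\qquad X'w_j=\alpha v_j,\qquad Xw_j=\beta v_j,\qquad X'v_j=\beta w_j.$$
These $h$ orthogonal planes are invariant under $X$ and $X'$, and they give the stated blocks. If $d$ is odd, $X$ acts on the remaining line as $\pm\rho$. ∎

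*Proof of Theorem 1.* The norm of $\Gamma$ is attained by its compression to a plane containing a top pair of singular vectors. Lemmas 1(i) and 2 therefore give $\limsup\|\Gamma\|\le r$. Applying Lemma 1(ii) to the block with $(x,y)=(r,\tau r)$ gives $\|\Gamma\|\to r$.

The function $F$ is continuous on the open unit ball. Lemma 1(i) gives $\limsup G_d\le\max_{\mathcal R_d}F$. Lemma 1(ii) gives the matching lower bound, because maximizers have isometric representations. Every limit point of optimal matrices $X$ thus maximizes $F$ on $\mathcal R_d$, and Lemma 2 completes the proof. ∎

### Proof of Theorem 2(a)

The proof compares what the agent loses by leaving the top $d$ eigenvectors with what she gains from asymmetry. "With high probability" means with probability tending to one. Constants in $O(\cdot)$ depend only on $d$, $r$, and $\tau$.

**Lemma 3.** *With high probability, $|a_d|-|a_{d+1}|\ge(\rho/2)n^{-0.7}$.*

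*Proof.* Order the eigenvalues $\lambda_i=2a_i/\rho$ of $S$ by decreasing magnitude. Their joint density is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac n4\sum_i\lambda_i^2\Big).$$
Let $\mathcal A$ be the set of configurations that satisfy (R2) and have $|\lambda_d|-|\lambda_{d+1}|<n^{-0.7}$. Let $T_t$ move each of $\lambda_1,\dots,\lambda_d$ away from zero by $t$. This map is injective and preserves Lebesgue measure.

The map decreases no pairwise distance. It increases $|\lambda_i-\lambda_j|$ by $t$ whenever $i\le d<j$. On $\mathcal A$, for $0\le t\le n^{-0.68}$, the log density therefore changes by at least
$$t\sum_{i\le d}\Big[\sum_{j>d}\frac1{|\lambda_i-\lambda_j|+t}-n(1+\zeta)\Big].$$
By (R2), each inner sum is at least
$$n\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(2+3\zeta-x)}\,dx-O(1/\zeta)=n-O(n^{0.67}).$$
So the log density falls by at most $o(1)$.

For integers $0\le j\le n^{0.02}$, the sets $T_{jn^{-0.7}}\mathcal A$ are disjoint, since their gaps lie in disjoint intervals. For large $n$, each has probability at least $\Pr(\mathcal A)/2$. Hence $\Pr(\mathcal A)\to0$. ∎

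Put $a=|a_d|$ and $\eta=n^{-3/4}$. With $(\cdot)_+$ denoting the positive part of a symmetric matrix and $|C|=(C^2)^{1/2}$, define
$$\Omega_\pm=(aI\mp C)_++\eta I,\qquad \Omega_0=(aI-|C|)_++\eta I.$$
Note that $\Omega_0\preceq\Omega_\pm$. For a frame $U=(v_1,\dots,v_d)$ and signs $\epsilon_i$, define the *persistence deficit*
$$\delta=\sum_i\delta_i,\qquad \delta_i=v_i'\Omega_{\epsilon_i}v_i.$$
The next lemma bounds the asymmetry that a given deficit can buy.

**Lemma 4.** *Fix a small $\omega>0$. With high probability, for all frames and signs,*
$$\|\operatorname{skew}(U'\Gamma U)\|_F\le\Big(\kappa\sqrt{2/\rho}+O(\omega^{1/4})\Big)\sqrt\delta+2\delta/\omega.$$

*Proof.* Let $P_e$ project on the eigenvectors of $C$ with $|a_j|>\rho-\omega$, and let $P_b=I-P_e$. By (R2), with high probability $a$ and $|a_1|$ equal $\rho+O(\zeta)$, and
$$\Omega_\pm\succeq\tfrac\omega2P_b,\quad \operatorname{tr}P_e=O(\omega^{3/2}n),\quad \operatorname{tr}P_b\Omega_\pm^{-1}\le\frac{2n}\rho,\quad \operatorname{tr}P_e\Omega_0^{-1}=O(\omega^{1/2}n). \tag{7}$$
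For the third bound, $(\rho\mp x)^{-1}$ integrates to $2/\rho$ against the semicircle law on $[-\rho,\rho]$, and to strictly less over $|x|\le\rho-\omega$.

For the fourth, there are $O(n^{0.01})$ eigenvalues with $2-|\gamma_j|<6\zeta$, and each contributes at most $1/\eta$. Every other eigenvalue contributes $O(1/(2-|\gamma_j|))$. Over the range of $P_e$, these terms sum to $O(\omega^{1/2}n)$.

Let $\tilde K=\kappa K/2=\operatorname{skew}\Gamma$, and condition on $S$. The law of $K$ is unchanged when it is written in an eigenbasis of $S$. The block $P_e\tilde KP_b$ then has independent centered Gaussian entries with standard deviation $\kappa/(2\sqrt n)$. By (7) and (R3) with $x=\log n$, with high probability
$$\|P_e\tilde KP_b\Omega_\pm^{-1/2}\|\le\kappa/\sqrt{2\rho}+O(\omega^{1/4}). \tag{8}$$

The block $P_e\tilde KP_e$ has the law of $\kappa(\Xi-\Xi')/\sqrt{8n}$. Put $T_t=P_e(\Omega_0+tI)^{-1/2}$. Then $\|T_t\|\le t^{-1/2}$ and $\|T_t\|_F=O(\omega^{1/4}\sqrt n)$. Apply (R3) with $x=\log n$ to the $O(\log n)$ values $t=2^j\eta\in[\eta,6d]$. Since $\log n/\sqrt{n\eta}\to0$, with high probability all of them satisfy
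$$\|T_t\tilde KT_t\|=O(\omega^{1/4}t^{-1/2}). \tag{9}$$

Now split $U'\tilde KU$ into four terms using $I=P_e+P_b$.

- By (8), each of the two mixed terms has Frobenius norm at most $(\kappa/\sqrt{2\rho}+O(\omega^{1/4}))\sqrt\delta$.
- Since $\eta\le\delta\le3d$, one of the values of $t$ lies in $[\delta,2\delta]$. For that value, $|(\Omega_0+tI)^{1/2}v_i|^2\le2t$. By (9), every entry of $U'P_e\tilde KP_eU$ is $O(\omega^{1/4}\sqrt\delta)$.
- The last term has Frobenius norm at most $\|\tilde K\|\,\|P_bU\|_F^2\le2\delta/\omega$.

Adding these bounds proves the lemma. ∎

*Proof of Theorem 2(a).* Work on the high-probability events above. Rotate an optimal frame so that
$$X=\operatorname{diag}(s_1,\dots,s_d)+N,$$
with $N$ antisymmetric. Let $\epsilon_i$ be the sign of $s_i$. By Theorem 1(b), $|s_i|\to\rho$ and $N\to0$.

**The loss.** By the definition of $\Omega_\pm$,
$$|s_i|-a=\eta-\delta_i+v_i'(\epsilon_iC-aI)_+v_i.$$
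The last term lies between $0$ and $|a_1|-a=O(\zeta)$. Hence $\delta\to0$ and $|s_i|-a=O(\delta+\zeta)$. The last terms also sum over $i$ to at most
$$\operatorname{tr}(|C|-aI)_+=\sum_{i\le d}(|a_i|-a).$$
Expand $\varphi(|s_i|)$ around $a$, and use the convexity bound $\varphi(a_i)\ge\varphi(a)+\varphi'(a)(|a_i|-a)$. Since $\zeta^2\le\eta$, this gives
$$\sum_i\varphi(s_i)\le\sum_{i\le d}\varphi(a_i)-\Big(\frac{\rho}{1-\rho^2}-o(1)\Big)\delta+O(\eta). \tag{10}$$

**The gain.** The function $F$ is invariant under conjugation by diagonal sign matrices. Its expansion in $N$ therefore has no linear terms and no mixed quadratic terms. In dimension two,
$$\det(I-XX')=(1-s_1^2)(1-s_2^2)-2(1-s_1s_2)N_{12}^2+N_{12}^4.$$
It follows that in any dimension
$$F(X)=\sum_i\varphi(s_i)+\sum_{i<j}\frac{1-s_is_j}{(1-s_i^2)(1-s_j^2)}N_{ij}^2+O(\|N\|_F^3).$$
Since $\sum_{i<j}N_{ij}^2=\|N\|_F^2/2$, Lemma 4 yields
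$$F(X)\le\sum_i\varphi(s_i)+\Big(\frac{(1+\rho^2)\kappa^2}{\rho(1-\rho^2)^2}+O(\omega^{1/4})+o(1)\Big)\delta. \tag{11}$$

**The comparison.** The frame $(u_1,\dots,u_d)$ is feasible, and $F(Z)\ge F(\operatorname{sym}Z)$ by convexity. So $F(X)\ge\sum_{i\le d}\varphi(a_i)$. Combine this with (10), (11), and the identity
$$\rho^2(1-\rho^2)-\kappa^2(1+\rho^2)=r^2(\tau-\rho^2).$$
The result is
$$\Big(\frac{r^2(\tau-\rho^2)}{\rho(1-\rho^2)^2}-O(\omega^{1/4})-o(1)\Big)\delta\le O(\eta).$$
Since $\tau>\rho^2$, a sufficiently small fixed $\omega$ gives $\delta=O(n^{-3/4})$.

We have $\Omega_\pm\succeq(|a_d|-|a_{d+1}|)(I-\Pi_d)$. Lemma 3 then gives $\|(I-\Pi_d)U\|_F^2=O(n^{-0.05})$. The projections $UU'$ and $\Pi_d$ have the same rank, so $\|UU'-\Pi_d\|\to0$. Consequently, in norm,
$$\Phi=UU'CUU'+UNU'=\bar\Phi+o(1).$$
Finally, $\|\Phi^s-\bar\Phi^{\,s}\|\le s\|\Gamma\|^{s-1}\|\Phi-\bar\Phi\|$, and $\|\Gamma\|\to r<1$. So the convergence is uniform in $s$. ∎

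### Proof of Theorem 2(b)

Rotate the optimal frames so that every limit point of $X$ has exactly the block form in Theorem 1(c), with the pairs first. Let $P$ project on the span of the first $2h$ columns of $U$.

I claim that $Pu\to0$ for every sequence of unit vectors with $|u'\Gamma u|\to\rho$. Append one column to $U$ to obtain a frame $W$ with $u=Wb$ for some unit vector $b$. Any subsequence has a further subsequence along which $b\to\tilde b$ and $W'\Gamma W\to\tilde X$. By Lemma 1, $\tilde X\in\mathcal R_{d+1}$. Let $(\tilde Y_1,\tilde Y_2)$ represent it.

Let $\iota:\mathbb R^d\to\mathbb R^{d+1}$ be the inclusion of the first $d$ coordinates. The matrices $Y_j=\iota'\tilde Y_j\iota$ represent the maximizer $X^*=\iota'\tilde X\iota$. By Lemma 2, this representation is isometric and $Y_1=\operatorname{sym}X^*/\rho$. Since $\sum_j\tilde Y_j'\tilde Y_j\preceq I$, isometry forces the last row of $\tilde Y_j\iota$ to vanish. Thus $\tilde Y_1\iota=\iota Y_1$.

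On the other hand, $\tilde b'\tilde Y_1\tilde b=\tilde b'\tilde X\tilde b/\rho=\pm1$ and $\|\tilde Y_1\|\le1$. So $\tilde b'\tilde Y_1=\pm\tilde b'$, and therefore
$$(\tilde b'\iota)Y_1=\pm\tilde b'\iota.$$
The block of $Y_1$ on the first $2h$ coordinates has norm $(\alpha+\beta)/(2\rho)<1$. Those coordinates of $\tilde b$ must vanish, which proves the claim.

If $k=o(n)$, then $|a_k|\to\rho$ by the semicircle law and $|a_1|\to\rho$. Split the range of $\Pi_k$ into its positive and negative spectral subspaces. The claim applies to any sequence of unit vectors in either one. Hence $\|\Pi_kP\|\to0$.

The frame $U$ has at most one column outside the range of $P$. Since $d\ge2$, the range of $\Pi_d$ contains a unit vector $u$ orthogonal to that column. Then $\Phi u\to0$, whereas $|\bar\Phi u|\ge|a_d|\to\rho$. ∎

### Proof of Theorem 3

The idea is to make splitting a block costly and then give larger blocks a slightly better fit per state. Write $[P,Z]=PZ-ZP$. Constants depend only on $D$ and $a$.

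**Step 1: indivisible blocks.** Let $J_1=1$, and let $J_k=\operatorname{diag}(-1,1,\dots,1)$ be of size $k$ for $k\ge2$. Let $L_k$ be the $k\times k$ antisymmetric tridiagonal matrix with ones above the diagonal. Put
$$J=\bigoplus_{k\le D}J_k,\qquad L=\bigoplus_{k\le D}L_k,\qquad \Lambda=\bigoplus_{k\le D}kI_k.$$

The algebra generated by $I_k$, $J_k$, and $L_k$ contains $e_1e_1'$, and $e_1$ is a cyclic vector for $L_k$. So this algebra is all of $\mathbb R^{k\times k}$. The blocks have different dimensions. By Schur's lemma, the matrices commuting with both $J$ and $L$ are exactly those that are scalar on each block.

Let $\mathcal P$ be the finite set of rank-$d$ projections onto sums of blocks. For an orthogonal projection $P$ of rank $d$, let $P_0$ be a nearest element of $\mathcal P$. Put
$$\Delta=P-P_0,\qquad p=\|[P,J]\|_F,\qquad q=\|[P,L]\|_F.$$
There is a constant $c_1>0$ such that
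$$p^2+q^2\ge c_1\|\Delta\|_F^2. \tag{12}$$
Indeed, $P$ is within $O(p+q)$ of a block-scalar matrix, because those matrices form the kernel of the linear map $Z\mapsto([Z,J],[Z,L])$. By Weyl's inequality, the scalars are within $O(p+q)$ of $\{0,1\}$. If $p+q$ is small, rounding them gives an element of $\mathcal P$ within $O(p+q)$ of $P$. Otherwise (12) follows from the boundedness of $\Delta$.

**Step 2: the economy.** Let
$$\Gamma=aJ+\varepsilon L+\varepsilon^2H,$$
where $H$ is symmetric, block diagonal, and commutes with $J$. Put $g(t)=-\frac12\log(1-t)$ and
$$W=\tfrac12\big[g(\Gamma'\Gamma)+g(\Gamma\Gamma')\big].$$
The matrix $W$ is block diagonal. It is even in $\varepsilon$, because changing the sign of $\varepsilon$ transposes $\Gamma$. Thus
$$W=g(a^2)I+\varepsilon^2\big(W^++W^-+2ag'(a^2)JH\big)+O(\varepsilon^4).$$
Here $W^+$ and $W^-$ are symmetric, block diagonal, and independent of $H$. The first commutes with $J$ and the second anticommutes with it.

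For $\nu\in(0,1]$, choose $H=J(\nu\Lambda-W^+)/(2ag'(a^2))$. Then
$$W=g(a^2)I+\varepsilon^2(\nu\Lambda+W^-)+O(\varepsilon^4). \tag{13}$$
For small $\varepsilon$, the matrix $\Gamma$ is invertible, has norm below one, and satisfies part (a). The Gaussian VAR(1) with coefficient $\Gamma$ and innovation variance $I-\Gamma\Gamma'$ has $\Gamma_0=I$ and independent blocks.

**Step 3: optimal subspaces are sums of blocks.** For $P=UU'$, write $f(P)=F(X)$ with $X=U'\Gamma U$. I claim that
$$f(P)\le\operatorname{tr}PW-\tfrac14\|[P,\Gamma]\|_F^2, \tag{14}$$
with equality on $\mathcal P$. To see this, note that
$$X'X=U'\Gamma'\Gamma U-U'\Gamma'(I-P)\Gamma U.$$
The function $g(t)-t/2$ is increasing on $[0,1)$, and $g$ is convex. Therefore
$$\operatorname{tr}g(X'X)+\tfrac12\|(I-P)\Gamma P\|_F^2\le\operatorname{tr}g(U'\Gamma'\Gamma U)\le\operatorname{tr}Pg(\Gamma'\Gamma).$$
Averaging with the same inequality for $\Gamma'$ gives (14). Every step is an equality when $P$ commutes with $\Gamma$.

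I bound the two terms in (14) in turn. First, $[P,\operatorname{sym}\Gamma]$ is antisymmetric and $[P,L]$ is symmetric, so they are orthogonal. Also $[P,H]=[\Delta,H]$. Hence
$$\|[P,\Gamma]\|_F^2\ge\tfrac12a^2p^2+\varepsilon^2q^2-O(\varepsilon^4)\|\Delta\|_F^2.$$

Second, the identity $P^2=P$ gives $\Delta^2=(I-P_0)\Delta(I-P_0)-P_0\Delta P_0$. So for every block-diagonal matrix $Z$,
$$\operatorname{tr}\Delta Z=\operatorname{tr}\Delta^2(I-2P_0)Z.$$
When $Z=W^-$, only the part of $\Delta^2$ that anticommutes with $J$ contributes. That part has norm $\frac12\|[\Delta^2,J]\|_F\le p\|\Delta\|_F$. Since $\operatorname{tr}\Delta=0$, equation (13) yields
$$\operatorname{tr}\Delta W\le O(\nu\varepsilon^2+\varepsilon^4)\|\Delta\|_F^2+O(\varepsilon^2)\,p\|\Delta\|_F\le O(\nu\varepsilon^2+\varepsilon^4)\|\Delta\|_F^2+\frac{a^2p^2}{16}.$$

Substitute both bounds into (14) and use (12). For $\varepsilon\le a/2$,
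$$f(P)-f(P_0)\le\Big(O(\nu+\varepsilon^2)-\frac{c_1}4\Big)\varepsilon^2\|\Delta\|_F^2.$$
Fix $\nu$ small. Then for all small $\varepsilon$, every maximizer of $f$ belongs to $\mathcal P$.

**Step 4: the single block wins.** Let $P\in\mathcal P$ consist of the blocks $k\in\mathcal I$, so that $\sum_{k\in\mathcal I}k=d$. Since $P$ commutes with $J$, we have $\operatorname{tr}PW^-=0$. By (13) and (14),
$$f(P)=d\,g(a^2)+\nu\varepsilon^2\sum_{k\in\mathcal I}k^2+O(\varepsilon^4).$$
The sum of squares is uniquely maximized by $\mathcal I=\{d\}$. Taking $\varepsilon$ small enough for all $d\le D$ proves part (b).

The forecasts of the $d$-state agent depend only on block $d$, and her one-step forecast determines that block because $\Gamma$ is invertible. This gives the independence and rank statements in part (c).

By the maximum theorem, all optimal projections for a nearby $\Gamma$ are close to the block projections. Their ranges therefore remain linearly independent, and the matrices $X$ remain invertible. So the rank is unchanged. ∎

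## References

Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Clark, D. G., J. A. Livezey, and K. E. Bouchard (2019). Unsupervised discovery of temporal structure in noisy data with dynamical components analysis. *NeurIPS*. arXiv:1905.09944.

Erdős, L., H.-T. Yau, and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics* 229.

Esponda, I., and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Gerhold, M., and O. M. Shalit (2021). On the matrix range of random matrices. *Journal of Operator Theory* 85. arXiv:1911.12102.

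Girko, V. L. (1985). Elliptic law. *Theory of Probability and Its Applications* 30.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121.

Molavi, P. (2022). Simple models and biased forecasts. arXiv:2202.06921. Numbering follows the revised version containing the estimated business-cycle model.

Molavi, P., A. Tahbaz-Salehi, and A. Vedolin (2024). Model complexity, expectations, and asset prices. *Review of Economic Studies* 91.

Popescu, G. (1989). Isometric dilations for infinite sequences of noncommuting operators. *Transactions of the American Mathematical Society* 316.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probability Theory and Related Fields* 131.

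Sommers, H.-J., A. Crisanti, H. Sompolinsky, and Y. Stein (1988). Spectrum of large random asymmetric matrices. *Physical Review Letters* 60.

Tegmark, M. (2019). Latent representations of dynamical systems: When two is better than one. arXiv:1902.03364.
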